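# The critical window length of weakly hard real-time control, up to a constant factor, for single-input plants with sector-bounded unstable poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly hard real-time constraint allows at most $m$ lost control inputs in any $k$ consecutive steps. We determine, up to a constant factor, the shortest window $k$ for which a plant can be stabilized. We consider stabilizable single-input linear plants with measured state, no poles on the unit circle, and unstable poles whose logarithms lie in a fixed sector. All constants depend only on this sector. The critical window has order $m\nu(m)$, where $\nu(m)$ is an explicit function of $m$ and the pole moduli. The lower bound holds for all causal controllers. The upper bound is attained by a linear time-invariant controller without acknowledgments. For $n$ comparably unstable poles with total growth rate $h$, the critical window has order $m\min\{n,1+mh\}$. We also show that, for large $mh$ and windows a constant factor above the critical one, the logarithm of the optimal $\ell^2$-gain from an input disturbance to the applied control has order $mh$.

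## 1 INTRODUCTION

A control input may fail to reach the plant because a packet is dropped or a computation misses its deadline. Weakly hard real-time (WHRT) constraints [2] limit such failures deterministically, most commonly to $m$ losses in any window of length $k$. Networks and schedulers are dimensioned for a pair $(m,k)$, so a designer needs to know which pairs the plant can tolerate, and at what cost in performance.

The established approach is numerical. The loop is written as a switched system whose switching is constrained by a graph [3, 4]. Lang, Seidel, and Allgöwer [1] derive linear matrix inequalities for robust quadratic performance of such systems. They propose these as a tool for studying how the constraint affects achievable performance. Their conditions are sufficient, and each test concerns one plant and one constraint. Exact hierarchies of matrix inequalities exist for switched systems [5, 6], but they do not show how the answer depends on $m$, $k$, and the poles. Jungers, Kundu, and Heemels [8] decide stabilizability under losses when the input may depend on the entire loss sequence, including its future.

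For random losses, an explicit limit is known. Let $h$ be the sum of the logarithms of the moduli of the unstable poles. A stabilizable single-input plant can be mean-square stabilized by state feedback under independent losses exactly when their probability is below $e^{-2h}$ [9]. For deterministic interruptions in continuous time, De Persis and Tesi [10] give sufficient bounds on the fraction of lost time. Chitour and Sigalotti [11] show that this fraction can limit the decay rate of planar systems under static linear feedback. We are not aware of published matching bounds for finite windows and arbitrary causal controllers.

**Contribution.** We give such bounds for the single-input plants of Assumption 1 below. Let $h_\nu$ be the value of $h$ after deleting the $\nu$ most unstable poles. We prove that the shortest tolerable window satisfies

$$k^*(m)\asymp m\,\nu(m),\qquad \nu(m)=\min\{\nu\in\{1,2,\dots\}:\ m\,h_\nu\,e^{mh/\nu}\le\nu\}. \tag{1}$$

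The constants depend only on a sector containing the logarithms of the unstable poles. They are absolute if these poles are real and positive.

The lower bound covers nonlinear controllers with unlimited memory that know all past and present losses. A non-switching linear controller attains the upper bound. The formula holds whether the actuator applies zero or holds its last value during a loss. For the zero strategy, we also show that the optimal $\ell^2$-gain is $e^{\Theta(mh)}$ once $mh$ and $k/k^*(m)$ exceed a constant.

The proofs use several known ideas. Node-dependent storage functions follow [1], and we take them to be value functions of a game, as is common for switched systems (compare [6, 7]). Extracting limitations from interpolation at unstable poles is classical [12]. Our controller is related to causal erasure compensation [13] and to high-order noise shaping [14]. The main new step is a bootstrap which repeatedly doubles a lower bound on the cost of one additional admissible loss.

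**Outline.** Section 2 states the problem. Section 3 proves the lower bounds, and Section 4 constructs the controller. Section 5 collects the consequences for WHRT control systems, and Section 6 gives examples.

**Notation.** The open unit disc is $\mathbb D$, and $\operatorname{Log}$ is the principal logarithm. The $\ell^2$-norm is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the maximum modulus on the unit circle. Zeros and poles are counted with multiplicity. The positive constants $c,C$ depend only on the parameter $\Gamma$ below and may change between occurrences. Numbered constants also depend only on $\Gamma$ but stay fixed. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2 SYSTEM FORMULATION

**Definition 1 (WHRT constraint).** For integers $1\le m<k$, the set $\mathcal W(m,k)$ consists of all sequences $\theta\in\{0,1\}^{\mathbb N}$ with at most $m$ zeros among any $k$ consecutive entries.

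A zero represents a loss. We consider the plant

$$x(t+1)=Ax(t)+B\big(\theta(t)u(t)+d(t)\big),\qquad \theta\in\mathcal W(m,k), \tag{2}$$

with real matrices $A,B$, a scalar control $u$, and a scalar disturbance $d$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ has no eigenvalue on the unit circle. Its eigenvalues $\lambda_1,\dots,\lambda_n$ outside the unit circle, where $n\ge1$, satisfy $|\operatorname{Log}\lambda_j|\le\Gamma\log|\lambda_j|$ for a given $\Gamma\ge1$.

Put $\eta_j=\log|\lambda_j|$ and order the poles so that $\eta_1\ge\dots\ge\eta_n$. Then $h=\sum_j\eta_j$ and $h_\nu=\sum_{j>\nu}\eta_j$. Since $h_n=0$ and $e^{1/2}<2$, the number $\nu(m)$ in (1) satisfies

$$\nu(m)\le\min\{n,\lceil 2mh\rceil\}. \tag{3}$$

**Definition 2 (Controllers).** A *causal controller* chooses $u(t)$ as an arbitrary function of $x(0),\dots,x(t)$ and $\theta(0),\dots,\theta(t)$.

- It *bounds the plant* if, for $d=0$ and each $x(0)$ near the origin, $\sup_{\theta\in\mathcal W(m,k)}\sup_t\|x(t)\|<\infty$.
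- It has *gain at most $\gamma$* if, for $x(0)=0$, each $\theta\in\mathcal W(m,k)$, and each $d\in\ell^2$, the state is bounded and $\|\theta u\|_2\le\gamma\|d\|_2$.

**Definition 3 (Critical window).** The number $k^*(m)$ is the least $k>m$ for which some causal controller bounds the plant.

Any controller that achieves stability in the sense of [1] bounds the plant.

## 3 ANALYSIS

We first attach storage functions to the nodes of a graph and use them to bound the input (Lemmas 1 and 2). We then show that the unstable poles prevent these bounds from being too small (Lemmas 3–5). Combining the two gives Theorems 1 and 2.

In this section we pass to the quotient of the state space by the generalized eigenspaces with $|\lambda|\le1$. Thus $A$ has only the eigenvalues $\lambda_j$, and $(A,B)$ is controllable.

### 3.1 Storage functions on a constraining graph

Fix integers $1\le\kappa\le m$ and $q\ge1$ with

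$$k\le m+(m+1-\kappa)q. \tag{4}$$

Consider the graph with nodes $0,\dots,\kappa$ and the following edges, labeled by binary words:

- $i\to i$ with label $1$;
- $i\to i-1$ with label $0$, for $i\ge1$;
- $i\to\min\{i+1,\kappa\}$ with label $1^q$.

Let $\Theta_i$ be the set of sequences read along infinite paths from $i$. Then $\Theta_i\subset\Theta_{i+1}$. At least $m+1-\kappa$ edges of the third kind lie between the first and the last of any $m+1$ losses. Hence (4) gives $\Theta_\kappa\subset\mathcal W(m,k)$.

A *plan* assigns an input $u(t)$ to each word $\theta(0)\cdots\theta(t-1)$. For a fixed initial state and disturbance, every causal controller acts as a plan, because $u(t)$ matters only if $\theta(t)=1$. For $d=0$ and $x(0)=x$, define

$$V_i^\infty(x)=\inf_{\rm plans}\ \sup_{\theta\in\Theta_i}\sup_t\|x(t)\|,\qquad V_i^2(x)=\inf_{\rm plans}\ \sup_{\theta\in\Theta_i}\|\theta u\|_2 .$$

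The second infimum is restricted to plans for which each trajectory with $\theta\in\Theta_i$ is bounded. We write $V_i$ for either family. The value $\infty$ is allowed, with $0\cdot\infty=0$.

**Lemma 1.** *Each $V_i$ is subadditive and absolutely homogeneous. For $i<\kappa$,*

$$V_i(x)\le V_{i+1}(x),\qquad V_i(Ax)\le V_{i+1}(x). \tag{5}$$

*If $V_i(x)<\infty$, the infimum is attained. The loss-free trajectory of an optimal plan is bounded and satisfies*

$$V_{\min\{\kappa,\,i+\lfloor t/q\rfloor\}}(x(t))\le V_i(x). \tag{6}$$

*Proof.* Plans can be added and scaled, which gives the first claim. The first inequality in (5) follows from $\Theta_i\subset\Theta_{i+1}$. The second follows because $\theta\in\Theta_i$ implies $0\theta\in\Theta_{i+1}$.

Every admissible finite word can be continued by ones. Along a minimizing sequence of plans, the inputs at all admissible words are therefore uniformly bounded, and a subsequence converges pointwise. The limit is optimal. For $V_i^2$, note that boundedness of a trajectory is equivalent to $x=-\sum_tA^{-t-1}B\theta(t)u(t)$, which passes to the limit.

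Finally, $\theta\in\Theta_{\min\{\kappa,i+\lfloor t/q\rfloor\}}$ implies $1^t\theta\in\Theta_i$. This gives (6). ∎

For an integer $\tau\ge1$, put

$$p_L=\sum_{s=0}^{L-1}A^sB,\qquad G_\tau(i)=\max_{1\le L\le\tau}V_i(p_L).$$

The function $G_\tau$ is nondecreasing. From $p_{\tau+L}=p_\tau+A^\tau p_L$ and (5) we obtain

$$G_\tau(i)\le G_{2\tau}(i)\le2G_\tau(i+\tau)\qquad(i+\tau\le\kappa). \tag{7}$$

We call a bounded real sequence $u$ a *$\tau$-response* if

$$S(w)=\sum_{t=0}^{\tau-1}w^t+\sum_{t\ge0}u(t)w^{t+\tau}$$

vanishes at $1/\lambda_1,\dots,1/\lambda_n$. The input of any bounded loss-free trajectory from $p_\tau$ is a $\tau$-response. Indeed, $p_\tau+\sum_tA^{-t-1}Bu(t)=0$ gives $S(A^{-1})B=0$, and $B$ is a cyclic vector of $A$.

We measure a $\tau$-response on blocks of length $\tau$ by

$$E_s=\frac1{4\tau}\max_{1\le L\le\tau}\Big|\sum_{t=0}^{L-1}u(s\tau+t)\Big|,\qquad s\ge0 .$$

**Lemma 2.** *If $i+\tau\le\kappa$ and $G_\tau(i+\tau)<\infty$, there is a $\tau$-response with*

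$$E_s\,G_\tau\big(\min\{\kappa-\tau,\ i+\lfloor s\tau/q\rfloor\}\big)\le G_\tau(i+\tau)\qquad\text{for all }s.$$

*Proof.* Take the trajectory of Lemma 1 from $p_\tau$ at node $i+\tau$. Let $t_1=s\tau<t_2\le t_1+\tau$ and $1\le L\le\tau$. Sum the identity $Bu(t)=x(t+1)-x(t)-(A-I)x(t)$ over $t_1\le t<t_2$, and multiply by $\sum_{l<L}A^l$. This gives

$$\Big(\sum_{t=t_1}^{t_2-1}u(t)\Big)p_L=\sum_{l=0}^{L-1}A^l\big(x(t_2)-x(t_1)\big)-(A^L-I)\sum_{t=t_1}^{t_2-1}x(t).$$

Put $j=\min\{\kappa-\tau,i+\lfloor t_1/q\rfloor\}$. The right side has at most $4\tau$ terms $\pm A^lx(t)$ with $l\le\tau$ and $t\ge t_1$. By (5) and (6), each has $V_j$-value at most $G_\tau(i+\tau)$. Maximize over $L$ and $t_2$. ∎

### 3.2 Interpolation bounds

The next lemma lets a group of weakly unstable poles act like a single pole.

**Lemma 3.** *Let $\omega_1,\dots,\omega_n\in\mathbb D\setminus\{0\}$ be partitioned into $N$ groups, each with $\prod|\omega_j|\le e^{-\delta}$, where $\delta>0$. Let $F=P+F_1+F_2$ vanish at these points. Here $P$ is a polynomial, $F_1$ is holomorphic near $|\omega|\le R$ with $R>1$ and bounded by $K_1$ on that disc, and $F_2$ is holomorphic and bounded by $K_2$ on $\mathbb D$.*

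*(a) If $P=0$, then $|F(0)|\le K_1R^{-N}+K_2\big(1+2(R-1)/\delta\big)^N$.*

*(b) If $R=3$ and $\deg P<N$, then $|F(0)|\le K_12^{-N}+K_2(1+1/\delta)^N\prod_{j=1}^n|\omega_j|$.*

*Proof.* For one group, let $\mathcal B$ be its Blaschke product, normalized by $\mathcal B(0)=\mu=\prod|\omega_j|$. Then $\phi=(\mu-\mathcal B)/(1-\mu\mathcal B)$ is a Blaschke product with $\phi(0)=0$. Hence $|\phi(\omega)|\ge|\omega|$ for $|\omega|\ge1$. Moreover, $\mu-\phi$ has exactly the zeros of $\mathcal B$. Note that $\mu/(1-\mu)\le1/\delta$.

For (a), put $\psi=\mu(1-\mu\phi/R^2)/(\mu-\phi)$, so that $\psi(0)=1$. The identity

$$R^2|\phi-\mu|^2-|R^2-\mu\phi|^2=(R^2-\mu^2)(|\phi|^2-R^2)$$

gives $|\psi|\le1/R$ on $|\omega|=R$. On the unit circle, $|1-\mu\phi|=|\mu-\phi|\ge1-\mu$. There we have

$$|\psi|\le1+\frac{\mu(1-R^{-2})}{1-\mu}\le1+\frac{2(R-1)}\delta .$$

Let $\Psi$ be the product of the $N$ functions $\psi$. Then $F\Psi$ is holomorphic in $\mathbb D$, so $F(0)=\frac1{2\pi\mathrm i}\oint F\Psi\,d\omega/\omega$ over circles of radius just below one. Move the integral of $F_1\Psi$ to radius $R$, and let the radius for $F_2\Psi$ tend to one. This proves (a).

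For (b), use $\psi=\mu/(\mu-\phi)$, which satisfies $|\psi|\le\mu/(|\omega|-\mu)$ for $|\omega|\ge1$. The integral containing $P$ vanishes because $\Psi=O(|\omega|^{-N})$ at infinity. The other two integrals are treated as before. ∎

A *rate* is a number $a=2^l$ with $l\in\mathbb Z$. To each rate we attach

$$\tau=\max\{1,1/a\},\qquad\Delta=\max\{1,a\},\qquad\text{so that } a=\Delta/\tau .$$

An *$(N,\rho)$-partition*, with $\rho>0$, divides the unstable poles into $N$ groups, each with $\sum\eta_j\ge\rho$.

**Lemma 4.** *There are constants $C_0,C_1,C_2\ge1$ with the following property. Let $a$ be a rate, and let $u$ be a $\tau$-response with $E_s\le e^{2\Delta}$ for all $s$.*

*(a) Then $h<C_0a$.*

*(b) Suppose also that $a\le12q$, that an $(N,\rho)$-partition with $N\ge C_1q$ exists, and that*

$$E_s\le\exp\big(2\Delta-\Delta\min\{J,\lfloor s/(3q)\rfloor\}\big)$$

*for all $s$ and an integer $J\ge0$. Then*

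$$J<J_a:=\Big\lceil C_2+\frac N\Delta\log\Big(1+\frac a{q\rho}\Big)\Big\rceil .$$

*Proof.* Summation by parts bounds the contribution of block $s$ to $S(w)$ by

$$4\tau E_s\,(1+\tau|1-w|)\,|w|^{(s+1)\tau}\max\{1,|w|\}^\tau. \tag{8}$$

*Step 1: a point where $S$ is large.* Suppose that $\Delta=1$, $0<|w|<1$, and $|1-w|\le\Gamma\log(1/|w|)$. With $y=\tau\log(1/|w|)$, (8) gives

$$|(1-w)S(w)-1|\le e^{-y}+4e^2\,\Gamma y(1+\Gamma y)\frac{e^{-y}}{1-e^{-y}} .$$

Choose $\Lambda_0=\Lambda_0(\Gamma)\ge1$ so that this is at most $1/2$ for $y\ge\Lambda_0$. Put

$$\Lambda=100\Gamma^2\Lambda_0,\qquad r=\min\{1,\Lambda/\tau\},\qquad\varepsilon=1/(8\Gamma).$$

Then $1\le\tau r\le\Lambda$. Assumption 1 gives $|1-1/\lambda_j|\le\Gamma\eta_j$.

If $r<1$, then $\Delta=1$. The estimate above then yields $\eta_j<\Lambda_0/\tau=r/(100\Gamma^2)$ for all $j$, and $S(1-r)\ge1/(2r)$. If $r=1$, then $S(1-r)=1$. In both cases, $S(1-r)/\tau\ge1/(2\Lambda)$.

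*Step 2: a change of variable.* Set

$$w=1-rv,\qquad v=\frac{1-\omega}{1-\varepsilon\omega},\qquad\text{equivalently}\qquad\omega=\frac{1-v}{1-\varepsilon v}.$$

Direct calculation gives

$$1-|\omega|^2=(1-\varepsilon)\,\frac{2\operatorname{Re}v-(1+\varepsilon)|v|^2}{|1-\varepsilon v|^2}. \tag{9}$$

Since $r\le1$ and $1-\varepsilon v=(1-\varepsilon)/(1-\varepsilon\omega)$, it follows that

$$|w|^2\le1-r\,\frac{\varepsilon|1-\omega|^2+(1-\varepsilon)(1-|\omega|^2)}{|1-\varepsilon\omega|^2}.$$

For $|\omega|\le R$ with $1\le R\le2$, we therefore have

$$|w|^\tau\le\exp\Big(-\frac\varepsilon4|1-\omega|^2+3\Lambda(R-1)\Big),\qquad\tau|1-w|\le4\Lambda. \tag{10}$$

Let $v_j$ and $\omega_j$ correspond to $w=1/\lambda_j$. If $r=1$, then $|v_j|\le\min\{2,\Gamma\eta_j\}$, and

$$|\omega_j|\le\frac{e^{-\eta_j}}{1-\varepsilon|v_j|}\le e^{-\eta_j/2}. \tag{11}$$

If $r<1$, then $2\operatorname{Re}v_j\ge\eta_j/r$ and $|v_j|\le\Gamma\eta_j/r\le1/(100\Gamma)$. Thus (9) gives $1-|\omega_j|^2\ge\eta_j/(2r)$. In both cases, $|\omega_j|\le e^{-\tau\eta_j/(4\Lambda)}$.

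*Step 3: proof of (a).* Put $F(\omega)=(1-\omega)^2S(w)/\tau$. Then $F(0)\ge1/(2\Lambda)$, and in particular no $\omega_j$ is zero. By (10) with $R=1$, we have $\sum_s|w|^{s\tau}\le C/|1-\omega|^2$ on $\mathbb D$. Hence (8) gives $|F|\le Ce^{2\Delta}$ there. Dividing by the Blaschke product of the $\omega_j$ yields

$$\frac1{2\Lambda}\le Ce^{2\Delta-\tau h/(4\Lambda)}.$$

Since $\Delta\ge1$, this implies $\tau h<C_0\Delta$.

*Step 4: proof of (b).* Put $\beta=\Delta/(3q)\le4$ and $R=1+\beta/(8\Lambda)$. Let $F_2$ collect the blocks $s\ge3qJ$, and let $F_1$ collect the other terms of $F$.

For $s<3qJ$ we have $E_s\le e^{3\Delta-\beta s}$. Since $3\Lambda(R-1)\le\beta/2$, (8) and (10) give $|F_1|\le Ce^{3\Delta}$ on $|\omega|\le R$. They also give $|F_2|\le Ce^{2\Delta-\Delta J}$ on $\mathbb D$. Lemma 3(a), with $\delta=\tau\rho/(4\Lambda)$, yields

$$\frac1{2\Lambda}\le C\exp\Big(3\Delta-\frac{N\Delta}{48\Lambda q}\Big)+Ce^{2\Delta-\Delta J}\Big(1+\frac a{q\rho}\Big)^N .$$

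For large $C_1$, the first term is at most $1/(4\Lambda)$. Taking logarithms proves (b). ∎

The last estimate places no bound on the first $q$ inputs. From now on, $C_1\ge4$ is an integer large enough for both Lemma 4 and Lemma 5.

**Lemma 5.** *Suppose an $(N,\rho)$-partition with $N\ge C_1q$ exists. Let $T\ge q$ and $D\ge0$. If a $1$-response satisfies*

$$|u(t)|\le2e^{16q-4t}\quad(q\le t<T),\qquad|u(t)|\le2e^{-D}\quad(t\ge T),$$

*then $D+h/2<Y:=N\big(1+\log(1+2/\rho)\big)$.*

*Proof.* Use the change of variable above with $r=\tau=1$, so that $w=(1-\varepsilon)\omega/(1-\varepsilon\omega)$. Put

$$F(\omega)=(1-\omega)^2(1-\varepsilon\omega)^qS(w).$$

Then $F(0)=1$. The terms of $S$ of degree at most $q$ contribute a polynomial $P$ of degree at most $q+2<N$. The terms with $q\le t<T$ contribute a function $F_1$ bounded by $Ce^{17q}$ on $|\omega|\le3$, since $|w|<e^2$ there. By (10), the remainder $F_2$ is bounded by $Ce^{q-D}$ on $\mathbb D$. Lemma 3(b) and (11) give

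$$1\le Ce^{17q}2^{-N}+Ce^{q-D-h/2}(1+2/\rho)^N .$$

For large $C_1$, the first term is at most $1/2$ and $2Ce^q<e^N$. The claim follows. ∎

### 3.3 Lower bounds for all causal controllers

If $G_\tau$ grows quickly with the node, Lemma 2 forces the input to decay quickly. By Lemma 4, this requires a large initial input, so $G_\tau$ must grow still faster. The next proof iterates this argument and counts the nodes it uses.

**Theorem 1.** *Under Assumption 1, if a causal controller bounds the plant (2), then $k\ge c\,m\,\nu(m)$.*

*Proof.* Take $\kappa=\lceil m/2\rceil$ and $q=\lceil2k/m\rceil\le3k/m$, so that (4) holds. Use $V_i=V_i^\infty$. By the hypothesis and homogeneity, all values $G_\tau(i)$ are finite. They are positive because $B\ne0$.

Put $N=C_1q$ and $\nu=LN$, where $L$ is a large even integer depending only on $\Gamma$. It suffices to show that $\nu(m)\le\nu$. Suppose instead that

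$$mh_\nu e^X>\nu,\qquad X=mh/\nu .$$

Then $Xe^X>1$, and so $X>1/2$.

*Step 1: grouping the poles.* Put $\rho=e^{-X}/m<h_\nu/\nu$. We have $\sum_j\min\{\eta_j,\rho\}\ge\nu\rho$. Indeed, the first $\nu$ terms suffice if $\eta_\nu\ge\rho$, and the remaining terms suffice otherwise.

Collect terms greedily into groups with sums in $[\rho,2\rho)$. This produces at least $\nu/2\ge N$ groups. Merging surplus groups and leftover terms gives an $(N,\rho)$-partition. The number $Y$ of Lemma 5 satisfies

$$Y\le N(7X+\log m). \tag{12}$$

*Step 2: $m$ is large.* Take the trajectory of Lemma 1 from $B$ at node $0$. Its input $u^\circ$ is a $1$-response. Applying (5) and (6) to $Bu^\circ(t)=x(t+1)-Ax(t)$ gives

$$|u^\circ(t)|\le\frac{2G_1(0)}{G_1(\min\{\kappa,\lfloor t/q\rfloor\}-1)}\le2\qquad(t\ge q). \tag{13}$$

Lemma 5 with $T=q$ and $D=0$ yields $h<2Y$. Since $h=LNX/m$, (12) implies $L\le Cm(1+\log m)$. Choosing $L$ large therefore forces $m$ to be as large as we wish.

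*Step 3: doubling the rate.* For a rate $a$ and an integer $b\le\kappa-\tau$, let $\mathcal H(a,b)$ be the statement

$$G_\tau(i+\tau)\ge e^{2\Delta}G_\tau(i)\qquad(0\le i\le b).$$

Let $a_0$ be the largest rate with $C_0a_0\le h$, and let $\tau_0$ be its block length. Lemmas 2 and 4(a) give $\mathcal H(a_0,\kappa-\tau_0)$.

Assume $\mathcal H(a/2,b)$, and let $\tau,\Delta$ belong to $a$. We claim that

$$G_\tau(i+3\tau)\ge e^\Delta G_\tau(i)\qquad(0\le i\le b-3\tau). \tag{14}$$

For $a\ge2$, this follows from monotonicity. For $a\le1$, (7) gives

$$G_\tau(i+3\tau)\ge\tfrac12G_{2\tau}(i+2\tau)\ge\tfrac12e^2G_{2\tau}(i)\ge e\,G_\tau(i).$$

If also $a\le12q$, then $\mathcal H(a,b-3\tau J_a)$ holds. To see this, suppose it fails at a node $i$. Lemma 2 and repeated use of (14) then give a $\tau$-response with

$$E_s\le\exp\big(2\Delta-\Delta\min\{J_a,\lfloor s/(3q)\rfloor\}\big),$$

contrary to Lemma 4(b).

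Let $a_*$ be the smallest rate exceeding $\max\{12q,a_0\}$. By induction, $\mathcal H(a_*/2,b_*)$ holds with

$$b_*=\kappa-\tau_0-\sum_{a_0<a\le12q}3\tau J_a,$$

where the sum runs over rates. Hence (14) gives

$$G_1(i+3)\ge e^{a_*}G_1(i)\qquad(0\le i\le b_*-3). \tag{15}$$

*Step 4: counting nodes.* Put $J=\lceil Y/a_*\rceil$. We show that $b_*\ge3J$.

For $a\le12q$ we have $\tau\le12N/a$. Thus $\tau J_a\le C(N/a)\big(1+\log(1+a/(q\rho))\big)$. Since $a_0\asymp h$ and $h/(q\rho)=C_1LXe^X$, summing over the rates gives

$$\sum_{a_0<a\le12q}3\tau J_a\le C\frac Nh\Big(1+\log\Big(1+\frac h{q\rho}\Big)\Big)\le Cm\frac{1+\log L}L .$$

Also, $\tau_0\le1+Cm/L$. From (12) and $a_*>\max\{12q,h/(2C_0)\}$ we get $J\le1+Cm/L+C\log m$. Therefore

$$\kappa-b_*+3J\le C\Big(m\frac{1+\log L}L+1+\log m\Big).$$

By Step 2, the right side is at most $m/2\le\kappa$ when $L$ is large.

*Step 5: contradiction.* Put $T=q(3J+1)$. By (13), (15), and $a_*>12q$, we have $|u^\circ(t)|\le2e^{16q-4t}$ for $q\le t<T$. Since $3J\le b_*\le\kappa-1$, we also have $|u^\circ(t)|\le2e^{-a_*J}$ for $t\ge T$. This contradicts Lemma 5, because $a_*J\ge Y$. ∎

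The first stage of this argument also limits performance.

**Theorem 2.** *Under Assumption 1, let $mh\ge2C_0$ and $k>m$. If a causal controller has gain at most $\gamma$, then $\gamma\ge e^{mh/(2C_0)}$.*

*Proof.* Use $V_i=V_i^2$, $\kappa=m$, and $q=k$. Let $\tau,\Delta$ belong to the rate $a_0$ defined above. Then $\tau\le m$.

For $L\le\tau$, set $d(t)=1$ and $\theta(t)=0$ for $t<L$, and set $d(t)=0$ afterwards. Then $x(L)=p_L$, and every continuation in $\Theta_{m-\tau}$ is admissible. Hence $G_\tau(m-\tau)\le\gamma\sqrt\tau$.

By the Cauchy–Schwarz inequality, the optimal loss-free input from $p_\tau$ at node $0$ has $E_s\le G_\tau(0)/(4\sqrt\tau)$. Lemma 4(a) therefore gives $G_\tau(0)\ge\sqrt\tau\,e^{2\Delta}$. Lemmas 2 and 4(a) give $G_\tau(i+\tau)\ge e^{2\Delta}G_\tau(i)$ whenever $i+\tau\le m-\tau$. Consequently,

$$\log\gamma\ge2\Delta\lfloor m/\tau\rfloor\ge a_0m\ge mh/(2C_0).\qquad∎$$

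## 4 SYNTHESIS

We return to the full plant and match both lower bounds. The design treats the fast unstable poles directly. The slow poles enter as a small perturbation, which a small-gain argument absorbs.

We use Wiener's inequality [15]: if $f=\sum_t f_tw^t$ is holomorphic with $|f|\le1$ on $\mathbb D$, then $|f_t|\le1-|f_0|^2$ for all $t\ge1$.

**Theorem 3.** *Under Assumption 1, let $k\ge C\,m\,\nu(m)$ with a sufficiently large constant $C$. Then there is a finite-order linear time-invariant controller, measuring only $x$, for which the closed loop is exponentially stable uniformly over $\mathcal W(m,k)$. Its gain is at most $e^{C(1+mh)}$.*

*Proof.* Put

$$\nu=\nu(m),\quad X=\frac{mh}\nu,\quad D=\lceil48e^{13}\Gamma\rceil,\quad N=2D\nu,\quad\rho=\frac{e^{-X}}{Dm}.$$

It suffices to treat $k=16mN$. Call a pole *fast* if $\eta_j>\rho$, and *slow* otherwise. By (1), $h_\nu\le D\nu\rho$. Thus there are at most $N$ fast poles, and the slow poles satisfy $\sum\eta_j\le N\rho$.

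*Step 1: the fast poles.* Let $\beta=1/m+h/(2N)$ and $R=e^\beta$. Define

$$S_f(z)=\Big(\frac{z-1}{z-R^{-2}}\Big)^N\prod_{\rm fast}\frac{z-\lambda_j}{z-R^{-2}/\bar\lambda_j}=1+\sum_{t\ge1}c_tz^{-t}.$$

Each factor has constant modulus on $|z|=1/R$ and has its pole inside this circle. The modulus $K>1$ of the product on this circle satisfies

$$\log K\le h+2N\beta=2h+2N/m. \tag{16}$$

Wiener's inequality gives $|c_t|\le\alpha R^{-t}$ with $\alpha=K-1/K$. Moreover, $1+\alpha\le K^2$ and $K^{2m}\le e^{\beta k/2}$.

Let $\chi=1-\theta$, and consider the loop

$$\xi=\chi\cdot\big((1-S_f)\xi+v\big). \tag{17}$$

Expand its solution over increasing chains of loss instants. If $n(s,t)$ counts the losses strictly between $s$ and $t$, then

$$|\xi(t)|\le|v(t)|+\sum_{s<t}\chi(t)\chi(s)\,\alpha(1+\alpha)^{n(s,t)}R^{-(t-s)}|v(s)| .$$

Since $n(s,t)\le m+m(t-s)/k$, the kernel is at most $\chi(t)\chi(s)\alpha K^{2m}e^{-\beta(t-s)/2}$. Each window contains at most $m$ losses, and $e^{-\beta k/2}\le1/2$. Its row and column sums are therefore at most $2m\alpha K^{2m}\le2K^{4m}$. The Schur test gives

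$$\|\xi\|_2\le3K^{4m}\|v\|_2. \tag{18}$$

*Step 2: the slow poles.* Put $\zeta=1/(z-1)$ and

$$S_s=\prod_{\rm slow}\frac{z-\lambda_j}{z-1/\bar\lambda_j}=\prod_{\rm slow}\frac{1-(\lambda_j-1)\zeta}{1-(1/\bar\lambda_j-1)\zeta}.$$

Slow poles satisfy $|\lambda_j-1|\le3\Gamma\eta_j$ and $|1/\bar\lambda_j-1|\le\Gamma\eta_j$. With $\sigma=6\Gamma\rho$, it follows that $|1/S_s|\le e^{2N}$ for $|\zeta|\le1/\sigma$.

Let $P(\zeta)$ be the Taylor polynomial of $1/S_s$ of degree $N-1$. By Cauchy's estimate, the $l$-th Taylor coefficient has modulus at most $e^{2N}\sigma^l$. On $|z|=1$ we have $|S_s|\le e^N$, and hence

$$|S_sP-1|\le3e^{3N}(2\sigma|\zeta|)^N .$$

For $\sigma|\zeta|\le1/2$, this follows by summing the Taylor remainder. Otherwise it follows by summing the terms of $P$.

Define $S=S_fS_sP$. The factor $(z-1)^N$ cancels the pole of $P$ at $z=1$. Thus $S$ is real rational and stable, equals one at infinity, and vanishes at every $\lambda_j$. Since $1-R^{-2}\ge1/(2m)$,

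$$\|S-S_f\|_\infty\le3K(4e^3\sigma m)^N=3K\big(24e^3\Gamma e^{-X}/D\big)^N .$$

By (16) and $N\ge10\nu$, we have $K^{5m}\le e^{NX+10N}$. Therefore

$$3K^{4m}\|S-S_f\|_\infty\le9\big(24e^{13}\Gamma/D\big)^N\le\tfrac12. \tag{19}$$

*Step 3: realization.* Choose $K_0$ such that $A_0=A+BK_0$ is Schur stable, and choose a row vector $g$ with $gB=1$. Put

$$S_0(z)=1+K_0(zI-A_0)^{-1}B=\frac{\det(zI-A)}{\det(zI-A_0)},\qquad Q=1-S/S_0 .$$

The filter $Q$ is strictly proper. It is stable because $S$ vanishes at all unstable zeros of $S_0$. Use the controller

$$u=K_0x+Qy,\qquad y(t-1)=u(t-1)-g\big(x(t)-Ax(t-1)\big).$$

It is causal and time invariant, and it does not use $\theta$.

Let $\xi=\chi u$ be the lost input. By (2), $y(t)=\xi(t)-d(t)$ for $t\ge0$, and $x(t+1)=A_0x(t)+B((Q-1)y)(t)$. It follows that

$$u=(1-S)(\xi-d)+u_0,$$

where $u_0$ is an exponentially decaying response to the initial closed-loop state and does not depend on $\theta$.

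*Step 4: stability and gain.* The signal $\xi$ satisfies (17) with $v=(S_f-S)\xi-(1-S)d+u_0$. Apply (18) and (19) on finite horizons, and use $\|1-S\|_\infty\le3K$. This gives

$$\|\xi\|_2\le6K^{4m}\big(3K\|d\|_2+\|u_0\|_2\big).$$

For $d=0$, the $\ell^2$-norm of the closed-loop state is therefore at most a fixed multiple of its initial norm, uniformly in $\theta$. Since $\mathcal W(m,k)$ is shift invariant, the same bound holds from every initial time. The remaining state energy thus decreases by a fixed factor at each step, which proves uniform exponential stability.

For a zero initial state, $\|\theta u\|_2\le3K(\|\xi\|_2+\|d\|_2)\le57K^{6m}\|d\|_2$. By (3) and (16), $57K^{6m}\le e^{C(1+mh)}$. ∎

## 5 APPLICATION TO WEAKLY HARD REAL-TIME CONTROL SYSTEMS

We now combine analysis and synthesis. Let $\gamma^*(m,k)$ be the infimum of the gains of all causal controllers.

**Corollary 1.** *Under Assumption 1, the following statements hold with constants depending only on $\Gamma$.*

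*(i) $k^*(m)\asymp m\,\nu(m)$ for all $m\ge1$. The same order results if exponential stabilization by a non-switching linear controller is required.*

*(ii) If $\eta_1\le2\eta_n$, then $k^*(m)\asymp m\min\{n,1+mh\}$.*

*(iii) If $mh\ge C$ and $k\ge Ck^*(m)$, then $\log\gamma^*(m,k)\asymp mh$.*

*Proof.* Statements (i) and (iii) follow from Theorems 1–3. The upper bound in (ii) follows from (3). For the lower bound, suppose $\nu(m)\le n/2$. Then $h_{\nu(m)}\ge h/4$, so (1) gives $\nu(m)\ge\max\{1,mh/4\}$. In all cases, $\nu(m)\ge\min\{n,1+mh\}/5$. ∎

Statement (ii) describes three regimes.

| Losses per window | Order of $k^*(m)$ | Order of the tolerable ratio $m/k^*(m)$ |
|---|---|---|
| $m\le1/h$ | $m$ | $1$ |
| $1/h\le m\le n/h$ | $m^2h$ | $1/(mh)$ |
| $m\ge n/h$ | $nm$ | $1/n$ |

In the middle regime the window must grow quadratically with the number of losses. The loss ratio alone therefore does not determine whether a constraint is tolerable.

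Formula (1) depends on the poles only through the products $m\eta_j$. Consider a continuous-time plant without imaginary-axis poles, sampled with a period $T_s$ that preserves stabilizability. If $s_j$ are its unstable poles, then $m\eta_j=(mT_s)\operatorname{Re}s_j$, and we may take $\Gamma=\max_j|s_j|/\operatorname{Re}s_j$. For a fixed lost time $mT_s$, faster sampling thus changes the critical window duration by at most a constant factor.

By the small-gain theorem, the controller of Theorem 3 is also robust. It preserves $\ell^2$-stability under any causal multiplicative uncertainty on the applied input with gain below $e^{-C(1+mh)}$.

Under the hold strategy, the applied input is $\bar u(t)=\theta(t)u(t)+(1-\theta(t))\bar u(t-1)$, and we count the held value as part of the state. Neither strategy is better for all plants [16]. Their critical windows nevertheless have the same order.

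**Corollary 2.** *Under Assumption 1, Corollary 1(i) and (ii) also hold for the hold strategy.*

*Proof.* With state $(x(t),\bar u(t-1))$ and input $u(t)-\bar u(t-1)$, the undisturbed system has the form (2) with

$$\tilde A=\begin{pmatrix}A&B\\0&1\end{pmatrix},\qquad\tilde B=\begin{pmatrix}B\\1\end{pmatrix}.$$

This pair is stabilizable by the Hautus test. The proof of Theorem 1 uses only the quotient belonging to $\lambda_1,\dots,\lambda_n$, so it applies unchanged.

For the upper bound, consider $(\tilde A/\varrho,\tilde B/\varrho)$ with $\varrho<1$ close to one. This pair satisfies Assumption 1 with the same $\Gamma$. For the original plant, the inequality in (1) is strict at $\nu(m)+1$. By continuity, it also holds there for the scaled pair.

Apply Theorem 3 to the scaled pair and multiply all closed-loop signals by $\varrho^t$. This gives a time-invariant, exponentially stabilizing controller for $(\tilde A,\tilde B)$. For $t\ge1$, it can recover the held value as $g(x(t)-Ax(t-1))$. ∎

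## 6 NUMERICAL EXAMPLE

Consider $n=50$ real positive poles with $\eta_j=10^{-4}$, so that $h=0.005$. Evaluating (1) gives the following values, which pass through all three regimes.

| $m$ | $10$ | $10^2$ | $10^3$ | $10^4$ | $10^5$ |
|---|---|---|---|---|---|
| $\nu(m)$ | 1 | 1 | 8 | 40 | 50 |

These values describe the scaling of $k^*(m)/m$. Our constants are large and have not been optimized. To certify a particular design, the matrix inequalities of [1] remain the appropriate tool.

The numbers $n$ and $h$ do not determine the order of the window in general. Take $n\ge2$ real positive poles with $\eta_1=1$, and let the other $\eta_j$ be equal with sum $\sigma\le(em)^{-2}$. Then

$$\nu(m)\asymp\min\Big\{n,\ 1+\frac m{\log(1/\sigma)}\Big\}.$$

Indeed, the inequality in (1) holds once $\nu\ge4m/\log(1/\sigma)$. Conversely, if it holds for some $\nu\le\min\{m,n/2\}$, then $e^{m/\nu}\le2/\sigma$.

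Finally, the constant in Theorem 3 must depend on $\Gamma$. Let $A$ be $\lambda>1$ times the cyclic shift on $\mathbb R^n$, and let $B$ be the first unit vector. Losing every $n$-th input leaves one circulating coordinate uncontrolled, so $k^*(m)>nm$. However, $\nu(m)=1$ when $\lambda$ is close to one.

## 7 CONCLUSION

For single-input plants with measured state that satisfy Assumption 1, we determined the critical WHRT window up to a factor depending only on the pole sector. The formula holds for every number of losses and every plant order. Nonlinear control, acknowledgments, and the choice between zero and hold can change the critical window only by such a factor. For the zero strategy, large $mh$, and sufficiently long windows, we also determined the order of the logarithm of the optimal $\ell^2$-gain.

We have not determined the sharp constants. Corresponding finite-window formulas for several inputs, for output feedback without acknowledgments, and for several simultaneous WHRT constraints are left for future work.

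## References

1. S. Lang, M. Seidel, F. Allgöwer. Robust performance for switched systems with constrained switching and its application to weakly hard real-time control systems. arXiv preprint, 2024.
2. G. Bernat, A. Burns, A. Llamosí. Weakly hard real-time systems. *IEEE Trans. Computers* 50, 2001.
3. S. Linsenmayer, F. Allgöwer. Stabilization of networked control systems with weakly hard real-time dropout description. *IEEE Conference on Decision and Control*, 2017.
4. M. Maggio, A. Hamann, E. Mayer-John, D. Ziegenbein. Control-system stability under consecutive deadline misses constraints. *Euromicro Conference on Real-Time Systems*, 2020.
5. R. Essick, J.-W. Lee, G. E. Dullerud. Control of linear switched systems with receding horizon modal information. *IEEE Trans. Automatic Control* 59, 2014.
6. T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759.
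7. T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709.
8. R. M. Jungers, A. Kundu, W. P. M. H. Heemels. Observability and controllability analysis of linear systems subject to data losses. arXiv:1609.05840.
9. N. Elia. Remote stabilization over fading channels. *Systems & Control Letters* 54, 2005.
10. C. De Persis, P. Tesi. Resilient control under denial-of-service. arXiv:1311.5143.
11. Y. Chitour, M. Sigalotti. On the stabilization of persistently excited linear systems. *SIAM J. Control and Optimization* 48, 2010.
12. J. S. Freudenberg, D. P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Automatic Control* 30, 1985.
13. P. Boufounos, A. V. Oppenheim, V. K. Goyal. Causal compensation for erasures in frame representations. *IEEE Trans. Signal Processing* 56, 2008.
14. I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics* 158, 2003.
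15. H. Bohr. A theorem concerning power series. *Proc. London Mathematical Society* 13, 1914.
16. L. Schenato. To zero or to hold control inputs with lossy links? *IEEE Trans. Automatic Control* 54, 2009.
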